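\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Weighted Trace Minimization for Arbitrary Hermitian Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted trace minimization principle of Liang, Wang, Zhang, and Li is extended in two ways. First, for all complex Hermitian matrices $A,B,C,D$ for which $X^{\HH}BX=C$ is solvable, we decide when the infimum of $\tr(DX^{\HH}AX)$ under this constraint is finite, compute it, and decide when it is attained. Second, for positive semi-definite $D$ with $CD\ne0$, we find the largest value to which $m$ linear constraints on the column space of $X$ can raise the infimum, provided that $m$ such constraints cannot destroy feasibility. This max--min principle needs no definiteness or regularity of the pencil $A-\lambda B$, and it holds for Hermitian forms $A,B$ on a complex vector space of any dimension. Its value is expressed by the points at which the negative index of $A-tB$ first reaches successive levels.
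\end{abstract}

\section{Introduction}
Many eigenvalue problems can be solved by minimizing a trace under a quadratic constraint, and versions with an indefinite constraint are now used as test problems in Riemannian optimization \cite{sato,tiso}. The model for such results is Fan's formula \cite{fan}
\begin{equation}\label{eq:fan}
\min_{X^{\HH}X=I_k}\tr(X^{\HH}AX)=\lambda_1+\dots+\lambda_k
\end{equation}
for a Hermitian matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Kova\v{c}-Striko and Veseli\'c \cite{kove}, and Liang, Li, and Bai \cite{llb} for singular $B$, replaced the constraint by $X^{\HH}BX=\diag(\pm1)$. Their formulas require the pencil $A-\lambda B$ to be \emph{positive semi-definite}, that is, $A-\lambda_0B\succeq0$ for some real $\lambda_0$.

Liang, Wang, Zhang, and Li inserted a Hermitian weight $D$. Their main theorem \cite[Theorem~3.1]{lwzl} concerns a positive semi-definite pencil with indefinite $B$. Trivial cases apart, it says that $\tr(DX^{\HH}AX)$ is bounded below on $X^{\HH}BX=I_k$ exactly when $D\succeq0$, and that then
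\begin{equation}\label{eq:lwzl}
\inf_{X^{\HH}BX=I_k}\tr(DX^{\HH}AX)=\sum_{i=1}^k\omega_i\lambda_i^+ .
\end{equation}
Here $\omega_1\ge\dots\ge\omega_k$ are the eigenvalues of $D$, and $\lambda_1^+\le\lambda_2^+\le\cdots$ are the eigenvalues of positive type of the pencil. The most general extension known to us is due to Liang and Li \cite{lili2}, who study
\begin{equation}\label{eq:P}
\inf_{X^{\HH}BX=C}\tr(DX^{\HH}AX)
\end{equation}
for nonsingular Hermitian $C$. They give a finiteness criterion and a formula. Both papers show that a finite infimum is attained if the pencils involved are diagonalizable.

These results do not cover singular $C$ and do not say exactly when a minimizer exists. They also give no eigenvalue information about a pencil that is not semi-definite, since \eqref{eq:P} is then $-\infty$ outside degenerate cases. This paper addresses all three points.

Theorem~\ref{thm:inf} solves \eqref{eq:P} for every feasible quadruple of complex Hermitian matrices. It gives necessary and sufficient conditions for finiteness and for attainment, together with the value. For singular $B$ it also supplies a condition that is missing from the criterion in the arXiv version of \cite{lili2}.

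Theorem~\ref{thm:maxmin} drops the definiteness hypothesis on the pencil. We confine the columns of $X$ to a subspace $\cS$ of codimension at most $m$ and maximize the infimum over $\cS$. Let $\nu(t)$ be the number of negative eigenvalues of $A-tB$. Suppose that $0\ne D\succeq0$, that $B$ has at least $m+k$ positive eigenvalues, and that $\nu(t)\le m$ for some $t$. For $C=I_k$ the theorem then reads
\begin{equation}\label{eq:intro}
\max_{\codim\cS\le m}\ \inf_{\substack{X^{\HH}BX=I_k\\ \mathcal R(X)\subseteq\cS}}\tr(DX^{\HH}AX)=\sum_{i=1}^k\omega_i\tau_i,
\end{equation}
where
\begin{equation}\label{eq:tau-intro}
\tau_1=\max\{t:\nu(t)\le m\},\qquad \tau_i=\inf\{t>\tau_1:\nu(t)\ge m+i\}\quad(i\ge2).
\end{equation}
Formula \eqref{eq:lwzl} is the case $m=0$. The pencil may be singular and may have nonreal eigenvalues and Jordan blocks of any size. The theorem also allows indefinite or singular $C$ with $CD\ne0$, and spaces of infinite dimension.

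For $k=1$, max--min principles for indefinite matrix pencils are due to Najman and Ye \cite{naye} and to Binding, Najman, and Ye \cite{bny}. The latter identify the values as the eigenvalues that survive a cancellation of eigenvalues of opposite types. Unweighted theorems of Wielandt and Fan type were proved for Hermitian pairs by Naki\'c and Veseli\'c \cite{nave}, and for positive semi-definite pencils by Liang and Li \cite{lili1}; the case $D=I$ of our principle overlaps with these. In general, however, $\tau_2,\tau_3,\dots$ are not max--min values of any problem with $k=1$, as an example in section~\ref{sec:pencil} shows.

Sections~\ref{sec:gram} and \ref{sec:pencil} state the two theorems, with corollaries and examples. Sections~\ref{sec:pf1} and \ref{sec:pf2} prove them, and section~\ref{sec:concl} contains closing remarks.

\textbf{Notation.} All matrices and vector spaces are complex. We write $X^{\HH}$, $\mathcal R(X)$, and $\cN(X)$ for the conjugate transpose, range, and null space of $X$. For Hermitian $M$, the relation $M\succeq0$ means positive semi-definiteness, and $i_+(M)$, $i_-(M)$ count the positive and the negative eigenvalues. We call $M$ \emph{indefinite} if both counts are nonzero. A vector $u$ is \emph{$M$-neutral} if $u^{\HH}Mu=0$. Finally, $[x]_+=\max\{x,0\}$.

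\section{Arbitrary Gram Matrix $C$}\label{sec:gram}
Here and in section~\ref{sec:pf1}, $A,B\in\bbC^{n\times n}$ and $C,D\in\bbC^{k\times k}$ are Hermitian, and
\[
f(X)=\tr(DX^{\HH}AX),\qquad n_\pm=i_\pm(B),\qquad k_\pm=i_\pm(C),\qquad d_\pm=n_\pm-k_\pm .
\]
We call $X$ \emph{feasible} if $X^{\HH}BX=C$. By the law of inertia, such an $X$ exists if and only if $d_+,d_-\ge0$.

We need the canonical form of a positive semi-definite pencil \cite[Lemma~3.8]{llb}. If $A-\lambda_0B\succeq0$, then the pair $(A-\lambda_0B,B)$ is congruent to a direct sum of pairs
\begin{equation}\label{eq:canon}
(a,1),\quad(a,-1),\quad(a,0)\quad\text{with }a\ge0,\qquad\text{and}\qquad
\left(\begin{bmatrix}0&0\\0&1\end{bmatrix},\begin{bmatrix}0&1\\1&0\end{bmatrix}\right).
\end{equation}
We call the last one a \emph{Jordan pair}. A pair $(a,\pm1)$ contributes the eigenvalue $\lambda_0\pm a$ of type $\pm$, and a Jordan pair contributes $\lambda_0$ once with each type. The resulting eigenvalues
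\begin{equation}\label{eq:lambda}
\lambda^-_{n_-}\le\dots\le\lambda_1^-\le\lambda_0\le\lambda_1^+\le\dots\le\lambda^+_{n_+}
\end{equation}
and the number of Jordan pairs do not depend on the choice of $\lambda_0$. Inspection of the blocks gives
\begin{equation}\label{eq:count}
i_-(A-tB)=\#\{i:\lambda_i^+<t\}+\#\{j:\lambda_j^->t\}\qquad(t\in\bbR).
\end{equation}

Given $B$ and $C$, we call $(A,D)$ \emph{admissible}, with real \emph{shifts} $\lambda_0,\omega_0$, if $A-\lambda_0B\succeq0$ and one of the following holds:
\begin{enumerate}[(I)]
\item $D\succeq0$ and $\omega_0=0$;
\item $d_+d_-=0$, $\ \cN(B)\subseteq\cN(A)$, $\ CDC-\omega_0C\succeq0$, and $\omega_0d_+\le0\le\omega_0d_-$.
\end{enumerate}
In both cases the pencil $CDC-\lambda C$ is positive semi-definite. Append $d_\pm$ zeros to its $k_\pm$ eigenvalues of type $\pm$, and number the two enlarged lists so that
\begin{equation}\label{eq:omega}
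\omega_1^-\le\dots\le\omega^-_{n_-}\le\omega_0\le\omega^+_{n_+}\le\dots\le\omega_1^+ .
\end{equation}
Three degenerate cases are treated separately:
\begin{enumerate}[(E1)]
\item $D=0$, or $A$ is a real multiple of $B$;
\item $d_+d_-=0$, $\ \cN(B)\subseteq\cN(A)$, and $CDC=\rho C$ for a real $\rho$ with $\rho d_+=\rho d_-=0$;
\item $d_+d_-=0$ and $CD=0$.
\end{enumerate}

\begin{theorem}\label{thm:inf}
Let $A,B,C,D$ be Hermitian matrices with $d_+,d_-\ge0$.
\begin{enumerate}[{\rm(a)}]
\item Outside the cases {\rm(E1)--(E3)}, the infimum \eqref{eq:P} is finite if and only if $(A,D)$ or $(-A,-D)$ is admissible.
\item If $(A,D)$ is admissible, then
\begin{equation}\label{eq:value}
\inf_{X^{\HH}BX=C}\tr(DX^{\HH}AX)=\sum_{i=1}^{n_+}\omega_i^+\lambda_i^++\sum_{j=1}^{n_-}\omega_j^-\lambda_j^- .
\end{equation}
\item Let $(A,D)$ be admissible with shifts $\lambda_0,\omega_0$. Let $h_A$ and $h_D$ be the numbers of Jordan pairs of $A-\lambda B$ and $CDC-\lambda C$, and let $z_\pm$ be the number of indices $i$ for which both $\lambda_i^\pm=\lambda_0$ and $\omega_i^\pm=\omega_0$. The infimum is attained if and only if
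\begin{equation}\label{eq:attain}
\max\{h_A,h_D\}\le\min\{z_+,z_-\}.
\end{equation}
\item In cases {\rm(E1)} and {\rm(E2)}, $f$ is constant on the feasible set. In case {\rm(E3)}, $f$ has minimum $0$ if $(z^{\HH}Az)(y^{\HH}Dy)\ge0$ for all $z\in\cN(B)$ and $y\in\bbC^k$, and is unbounded below otherwise.
\end{enumerate}
\end{theorem}

Since $(A,D)$ and $(-A,-D)$ define the same $f$, the theorem covers every case. For nonsingular $C$, formula \eqref{eq:value} is that of Liang and Li \cite[Theorem~3.1]{lili2}. If $B$ is nonsingular too, then (a) is also theirs.

The requirement $\cN(B)\subseteq\cN(A)$ in (II) does not appear in that theorem as stated in the arXiv version of March 2023, but it is needed. Take
\[
A=I_3,\qquad B=\diag(1,-1,0),\qquad C=\diag(1,-1),\qquad D=\diag(2,-1).
\]
Here $d_\pm=0$, and both $A$ and $CDC-\frac32C$ are positive definite. Yet $X=[e_1,\,e_2+te_3]$, where the $e_i$ are the coordinate vectors, is feasible for all real $t$ and has $f(X)=1-t^2$.

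For $D=I$ and $C=\diag(\pm1)$, attainment is described in terms of eigenvectors in \cite{llb}. In the setting of \eqref{eq:lwzl}, part (c) says that the infimum is attained exactly when
\[
h_A=0\qquad\text{or}\qquad \rank D+h_A\le\#\{i:\lambda_i^+=\lambda_0\}.
\]

For semi-definite weights the theorem takes a simpler form, which we use in the next section.

\begin{corollary}\label{cor:psd}
Suppose that $d_\pm\ge0$, $D\succeq0$, and $CD\ne0$. Then \eqref{eq:P} is finite if and only if $A-\lambda B$ is positive semi-definite, and in that case it equals
$\sum_{i=1}^{k_+}\omega_i^+\lambda_i^++\sum_{j=1}^{k_-}\omega_j^-\lambda_j^-$.
\end{corollary}

\section{Arbitrary Pencil $A-\lambda B$}\label{sec:pencil}
Here and in section~\ref{sec:pf2}, $A$ and $B$ are Hermitian forms on a complex vector space $\cV$ of any dimension. Matrices are the case $\cV=\bbC^n$. For a $k$-tuple $X$ of vectors in $\cV$, the symbols $X^{\HH}AX$ and $X^{\HH}BX$ denote its Gram matrices, and $\mathcal R(X)$ denotes its span. The indices $i_+$ and $i_-$ of a form are the suprema of the dimensions of the finite-dimensional subspaces on which it is positive definite and negative definite, respectively. Thus $n_\pm=i_\pm(B)$ may be $\infty$.

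The matrices $C$ and $D$ are still $k\times k$, and now $D\succeq0$. The eigenvalues of $CDC-\lambda C$ are then
\[
\omega_1^-\le\dots\le\omega_{k_-}^-\le0\le\omega_{k_+}^+\le\dots\le\omega_1^+ .
\]
For a subspace $\cS\subseteq\cV$ put
\[
\varphi(\cS)=\inf\{\tr(DX^{\HH}AX):\ X^{\HH}BX=C,\ \mathcal R(X)\subseteq\cS\}.
\]
Fix an integer $m\ge0$. Passing to a subspace of codimension at most $m$ lowers an index by at most $m$, and either index $n_\pm$ can be lowered to $[n_\pm-m]_+$. Hence every such subspace contains a feasible tuple exactly when
\begin{equation}\label{eq:feas}
k_+\le[n_+-m]_+\qquad\text{and}\qquad k_-\le[n_--m]_+ .
\end{equation}

Let
\[
\nu(t)=i_-(A-tB),\qquad \cT_m=\{t\in\bbR:\nu(t)\le m\}.
\]
The function $\nu$ is lower semicontinuous, so $\cT_m$ is closed. For $t\in\cT_m$, $1\le i\le k_+$, and $1\le j\le k_-$, define
\begin{equation}\label{eq:tau}
\tau_i^+(t)=\inf\{s>t:\nu(s)\ge m+i\},\qquad
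\tau_j^-(t)=\sup\{s<t:\nu(s)\ge m+j\}.
\end{equation}
These numbers are finite under \eqref{eq:feas}. For instance, $B$ is positive definite on some subspace of dimension $m+i$, and $A-sB$ is negative definite there for large $s$. They depend only on the connected component of $\cT_m$ that contains $t$. For matrices they are real eigenvalues of the pencil, because $\nu$ is locally constant wherever $A-tB$ has its maximal rank.

\begin{theorem}\label{thm:maxmin}
Let $A,B$ be Hermitian forms on a complex vector space $\cV$. Let $C,D\in\bbC^{k\times k}$ be Hermitian with $D\succeq0$ and $CD\ne0$, and assume \eqref{eq:feas}.
\begin{enumerate}[{\rm(a)}]
\item If $\cT_m$ is empty, then $\varphi(\cS)=-\infty$ whenever $\codim\cS\le m$.
\item Otherwise $\cT_m$ has at most $m+1$ connected components, and
\begin{equation}\label{eq:maxmin}
\max_{\codim\cS\le m}\varphi(\cS)=\max_{t\in\cT_m}\Phi(t),\qquad
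\Phi(t):=\sum_{i=1}^{k_+}\omega_i^+\tau_i^+(t)+\sum_{j=1}^{k_-}\omega_j^-\tau_j^-(t).
\end{equation}
\item For each $t\in\cT_m$ there is a subspace $\cS_t$ of codimension at most $m$, independent of $k$, $C$, and $D$, with $\varphi(\cS_t)=\Phi(t)$. It can be chosen closed if $\cV$ is normed and $A,B$ are continuous.
\end{enumerate}
\end{theorem}

For $C=I_k$ the best component is the rightmost one. Indeed, $\cT_m$ is then bounded above because $n_+>m$, and each $\tau_i^+(t)$ is nondecreasing in $t$. This gives the statement announced in the introduction.

\begin{corollary}\label{cor:Ik}
If $0\ne D\succeq0$, $m+k\le n_+$, and $\cT_m\ne\emptyset$, then \eqref{eq:intro} holds with the numbers \eqref{eq:tau-intro}. A single subspace is optimal for all such $k$ and $D$.
\end{corollary}

The hypothesis $D\succeq0$ is natural. The case $D\preceq0$ follows by changing the signs of $A$ and $D$. If $D$ is indefinite, $\cV=\bbC^n$, and $m<\min\{d_+,d_-\}$, then Theorem~\ref{thm:inf}(a) gives $\varphi(\cS)=-\infty$ for every $\cS$ of codimension at most $m$ on which $A$ is not a multiple of $B$.

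Our first example shows that \eqref{eq:intro} is not obtained by adding up the principles for $k=1$. Let
\[
A=\diag(1,2,-3,4),\qquad B=\diag(1,1,-1,1).
\]
Then $\nu$ takes the values $1,2,3,2,3$ on $(-\infty,1]$, $(1,2]$, $(2,3)$, $[3,4]$, $(4,\infty)$. For $k=1$ and $C=D=1$, the max--min values for $m=0,1,2$ are $-\infty,1,4$. For $C=I_2$ and $m=1$, the analogy with positive definite $B$ suggests the value $\omega_1+4\omega_2$. The true value is $\omega_1+2\omega_2$.

For indefinite $C$, the best component can depend on the weight. Let $m=1$, $\alpha,\beta>0$, and
\[
A=\diag(-1,2,-3,4),\quad B=\diag(-1,1,-1,1),\quad C=\diag(1,-1),\quad D=\diag(\alpha,\beta).
\]
Then $\cT_1=[1,2]\cup[3,4]$, and \eqref{eq:maxmin} equals $\max\{2\alpha-\beta,\,4\alpha-3\beta\}$.

For an example in infinite dimension, consider the Dirichlet problem $-u''+qu=\lambda wu$ on $(0,1)$. Assume that $q,w$ are bounded and real and that $w$ takes each sign on a set of positive measure. Take the forms $\int_0^1(|u'|^2+q|u|^2)$ and $\int_0^1w|u|^2$ on $\cV=H_0^1(0,1)$. Then $n_\pm=\infty$ and $\nu(0)<\infty$. So \eqref{eq:maxmin} holds for every $m\ge\nu(0)$, even if no member of the pencil is semi-definite.

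\section{Proof of Theorem~\ref{thm:inf}}\label{sec:pf1}
The proof uses two lemmas. The first is a classical variant of Finsler's lemma; see, for example, \cite{more}.

\begin{lemma}\label{lm:finsler}
Let $B$ be indefinite. If $u^{\HH}Au\ge0$ for all $B$-neutral $u$, then $A-\lambda_0B\succeq0$ for some real $\lambda_0$. If $u^{\HH}Au=0$ for all such $u$, then $A$ is a real multiple of $B$.
\end{lemma}

\begin{proof}
Let $x^{\HH}Bx=1$ and $y^{\HH}By=-1$. Multiply $y$ by a number of modulus one so that $\operatorname{Re}x^{\HH}By=0$. Then $x+y$ and $x-y$ are neutral, and adding the two resulting inequalities gives $x^{\HH}Ax\ge-y^{\HH}Ay$. Any $\lambda_0$ between $\sup_y(-y^{\HH}Ay)$ and $\inf_xx^{\HH}Ax$ will do. Under the second hypothesis we get $\lambda_0B\preceq A\preceq\lambda_1B$, and $\lambda_0=\lambda_1$ because $B$ is indefinite.
\end{proof}

Let $J$ be an $r\times r$ diagonal matrix with diagonal entries $\pm1$, and let
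\[
G=\{T\in\bbC^{r\times r}:T^{\HH}JT=J\}.
\]
This group is closed under conjugate transposition. It contains $\exp(\mathrm{i}tJH)$ for all real $t$ and Hermitian $H$, and the matrices $JH$ span $\bbC^{r\times r}$ over $\bbC$. Hence $G$ has no nontrivial invariant subspace, and the orbit of every nonzero vector spans $\bbC^r$. In particular, the $J$-neutral vectors span $\bbC^r$ if $J$ is indefinite. By Witt's extension theorem, $G$ is transitive on the nonzero $J$-neutral vectors, and any $Y$ for which $Y^{\HH}JY$ is a leading principal submatrix of $J$ consists of the first columns of an element of $G$.

The next lemma treats the square case. Its formula is known \cite{lili2}, and the use of Ostrowski's theorem for the lower bound follows \cite{lwzl}.

\begin{lemma}\label{lm:square}
Parts {\rm(b)} and {\rm(c)} of Theorem~\ref{thm:inf} hold if $B=C=J$, $A\succeq0$, $D\succeq0$, and $\lambda_0=\omega_0=0$.
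\end{lemma}

\begin{proof}
We may take $J=\diag(I_{n_+},-I_{n_-})$. The feasible set is $G$, and $(CDC,C)$ is congruent to $(D,J)$. Replacing $A$ by $T_1^{\HH}AT_1$ and $D$ by $T_2DT_2^{\HH}$, with $T_1,T_2\in G$, does not change the set of values of $f$. Let $f_*$ be the right-hand side of \eqref{eq:value}, and put
\[
\Lambda_\pm=\diag(|\lambda_i^\pm|),\quad\Omega_\pm=\diag(|\omega_i^\pm|),\quad
\Lambda=\diag(\Lambda_+,\Lambda_-),\quad\Omega=\diag(\Omega_+,\Omega_-).
\]
Thus $f_*=\tr(\Omega\Lambda)$.

\emph{The value.} By \eqref{eq:canon}, for each $\varepsilon>0$ and either sign the pair
\begin{equation}\label{eq:nil}
\left(\varepsilon\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix},\begin{bmatrix}1&0\\0&-1\end{bmatrix}\right)
\end{equation}
is congruent to a Jordan pair. So, for any $\varepsilon>0$, we may assume
\begin{equation}\label{eq:AD}
A=\Lambda+\varepsilon N_A,\qquad D=\Omega+\varepsilon N_D .
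\end{equation}
Here $N_A\succeq0$ consists of $h_A$ blocks $\left[\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right]$. They occupy disjoint pairs of coordinates on which $\Lambda$ vanishes, with one positive and one negative coordinate of $J$ in each pair, and we are free to choose these pairs. Similarly $N_D\succeq0$ consists of $h_D$ blocks $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ placed where $\Omega$ vanishes. Taking $X=I$ and letting $\varepsilon\to0$ shows that $\inf f\le f_*$.

For $T\in G$, partitioned like $J$, dropping nonnegative terms gives
\[
f(T)\ge\tr(\Omega T^{\HH}\Lambda T)\ge\tr(\Omega_+T_{11}^{\HH}\Lambda_+T_{11})+\tr(\Omega_-T_{22}^{\HH}\Lambda_-T_{22}).
\]
Since $T_{11}^{\HH}T_{11}=I+T_{21}^{\HH}T_{21}\succeq I$, Ostrowski's theorem \cite[Theorem~4.5.9]{hojo} shows that the $i$th smallest eigenvalue of $T_{11}^{\HH}\Lambda_+T_{11}$ is at least $\lambda_i^+$. The trace of a product of two Hermitian matrices is at least the sum of the products of their oppositely ordered eigenvalues \cite[Theorem~4.3.53]{hojo}. Hence the first trace on the right is at least $\sum_i\omega_i^+\lambda_i^+$. The second is treated in the same way, and so $f(T)\ge f_*$.

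\emph{Sufficiency of \eqref{eq:attain}.} Let $h=\max\{h_A,h_D\}$. If $h\le\min\{z_+,z_-\}$, we can place all blocks of $N_A$ and $N_D$ within one family of $h$ coordinate pairs on which both $\Lambda$ and $\Omega$ vanish. Then $N_DN_A=N_D\Lambda=\Omega N_A=0$, so $f(I)=f_*$.

\emph{Necessity of \eqref{eq:attain}.} We may assume $h\ge1$. Let $T$ be a minimizer, and put $P=JT^{\HH}AT$ and $Q=DJ$, so that $f(T)=\tr(QP)$. Both matrices are self-adjoint for the form $x^{\HH}Jy$. Their eigenvalues are the $\lambda_i^\pm$ and the $\omega_i^\pm$, respectively. Differentiating $f(T\exp(\mathrm{i}tJH))$ at $t=0$ gives $\tr((QP-PQ)JH)=0$ for all Hermitian $H$. Thus $PQ=QP$.

It follows that $\bbC^r$ is the $J$-orthogonal direct sum of the joint generalized eigenspaces $V_{\lambda,\omega}$ of $P$ and $Q$. By \eqref{eq:canon}, $J$ is positive definite on $V_{\lambda,\omega}$ if $\lambda>0$ or $\omega>0$, and negative definite if $\lambda<0$ or $\omega<0$. On these spaces $P$ and $Q$ are self-adjoint for a definite form, and hence diagonalizable. So all their Jordan blocks of size two lie in $V_{0,0}$. On that space $P$ and $Q$ have square zero and ranks $h_A$ and $h_D$. The range of a self-adjoint operator with square zero consists of neutral vectors. Therefore the indices $p_+,p_-$ of the nondegenerate form $J$ on $V_{0,0}$ are both at least $h$.

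List each pair $(\lambda,\omega)\ne(0,0)$ with $\lambda,\omega\ge0$ as often as $\dim V_{\lambda,\omega}$, and add $p_+$ copies of $(0,0)$. This is a matching of the list $(\lambda_i^+)$ with the list $(\omega_i^+)$. We obtain a matching of the two lists of negative type in the same way. Since $P$ and $Q$ commute, $f(T)$ is the sum of $\lambda\omega$ over both matchings. As $f(T)=f_*$, the rearrangement inequality shows that each matching has the least possible sum.

Each matching contains $(0,0)$. It therefore contains no pair with $\lambda\omega>0$, since exchanging the partners in these two pairs would lower the sum. Consequently
\[
h\le p_\pm=n_\pm-\#\{i:\lambda_i^\pm\ne0\}-\#\{i:\omega_i^\pm\ne0\}\le z_\pm .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
For nonsingular $U$ and $V$, all statements are invariant under
\begin{equation}\label{eq:cong}
(A,B,C,D,X)\mapsto(U^{\HH}AU,\ U^{\HH}BU,\ V^{\HH}CV,\ V^{-1}DV^{-\HH},\ U^{-1}XV).
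\end{equation}
We may therefore assume that
\[
B=\diag(J,0),\qquad C=\diag(J',0),\qquad J=\diag(J',J''),
\]
where $J'=\diag(I_{k_+},-I_{k_-})$ and $J''=\diag(I_{d_+},-I_{d_-})$. Partition $A$, $D$, and $X$ into $2\times2$ blocks according to $B$ and $C$. The blocks $X_{21}$ and $X_{22}$ are unconstrained. Completing $X_{11}$ to an element of $G$, we see that $X$ is feasible if and only if
\begin{equation}\label{eq:param}
[X_{11},\,X_{12}]=T\begin{bmatrix}I&0\\0&N\end{bmatrix}\quad\text{for some $T\in G$ and some $N$ with }N^{\HH}J''N=0 .
\end{equation}
If $d_+d_-=0$, then $N=0$ and so $X_{12}=0$. Let $\widehat D=\diag(D_{11},0)$ have the size of $J$, and put
\[
g(T)=\tr(\widehat DT^{\HH}A_{11}T)=\tr(D_{11}X_{11}^{\HH}A_{11}X_{11}).
\]
Since $CDC=\diag(J'D_{11}J',0)$, we have
\begin{equation}\label{eq:Dhat}
\widehat D-\omega_0J\succeq0\iff CDC-\omega_0C\succeq0\ \text{ and }\ \omega_0d_+\le0\le\omega_0d_- .
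\end{equation}
In that case the pencil $\widehat D-\lambda J$ has the eigenvalues \eqref{eq:omega} and $h_D$ Jordan pairs.

Two further normalizations will be used. If $\cN(A_{22})\subseteq\cN(A_{12})$, a block unit lower triangular $U$ in \eqref{eq:cong} removes $A_{12}$ and preserves $B$. If $D\succeq0$, a block unit lower triangular $V$ removes $D_{12}$ and preserves $C$.

\medskip\noindent\textbf{Parts (b) and (c).}
In case (II), $A_{12}$, $A_{22}$, and $X_{12}$ vanish, so $f(X)=g(T)$. In case (I), we may assume $A_{12}=0$ and $D_{12}=0$. Then
\[
f(X)-\lambda_0\tr(DC)=\tr\big(DX^{\HH}(A-\lambda_0B)X\big)
\]
is a sum of four nonnegative terms, one for each block of $X$. Hence $f(X)\ge g(T)$, with equality for the feasible matrix obtained by setting $X_{12}$, $X_{21}$, and $X_{22}$ to zero. In both cases, $f$ and $g$ have the same infimum, and one attains it if and only if the other does.

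Replacing $A_{11}$ by $A_{11}-\lambda_0J$ subtracts the constant $\lambda_0\tr(\widehat DJ)$ both from $g$ and from the right-hand side of \eqref{eq:value}. Since $TJT^{\HH}=J$, replacing $\widehat D$ by $\widehat D-\omega_0J$ also changes both by the same constant. Neither replacement affects \eqref{eq:attain}. Now Lemma~\ref{lm:square} applies.

\medskip\noindent\textbf{Part (d).}
Case (E1) is clear. In case (E2), $\widehat D=\rho J$, so $f(X)=g(T)=\rho\tr(JA_{11})$. In case (E3), $D=\diag(0,D_{22})$ and $X_{12}=0$. Thus $f(X)=\tr(D_{22}X_{22}^{\HH}A_{22}X_{22})$ with $X_{22}$ arbitrary, and the claim follows by diagonalizing $A_{22}$ and $D_{22}$.

\medskip\noindent\textbf{Part (a).}
Sufficiency follows from (b). Assume now that $f$ is bounded below and that none of (E1)--(E3) holds. By a \emph{sign change} we mean replacing $(A,D)$ by $(-A,-D)$.

\emph{Step 1: some feasible $X$ has $BXD\ne0$.} If $CD\ne0$, every feasible $X$ does. If $CD=0$, then $D=\diag(0,D_{22})\ne0$ and $d_+d_->0$. In this case take $N=ey^{\HH}$ in \eqref{eq:param}, where $e\ne0$ is $J''$-neutral and $y^{\HH}D_{22}\ne0$.

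\emph{Step 2: the null space of $B$.} For feasible $X$, $z\in\cN(B)$, and $y\in\bbC^k$, the matrix $X+zy^{\HH}$ is feasible, and
\begin{equation}\label{eq:rankone}
f(X+zy^{\HH})=f(X)+2\operatorname{Re}(z^{\HH}AXDy)+(z^{\HH}Az)(y^{\HH}Dy).
\end{equation}
The last term must always be nonnegative. So either $A_{22}=0$, or, after a sign change if necessary, $A_{22}\succeq0$ and $D\succeq0$.

Suppose that $A_{22}z_2=0$, and let $z$ have the blocks $0$ and $z_2$. Then \eqref{eq:rankone} is affine in $y$, so $z^{\HH}AXD=0$ for all feasible $X$. Apply this to $\diag(T,I)X$, with $X$ from Step~1. We get
\[
(A_{12}z_2)^{\HH}\,T\,[X_{11},\,X_{12}]D=0\qquad\text{for all }T\in G .
\]
The orbit of a nonzero column of $[X_{11},\,X_{12}]D$ spans the whole space, so $A_{12}z_2=0$. We may thus assume $A_{12}=0$. Then $\cN(B)\subseteq\cN(A)$ if and only if $A_{22}=0$.

\emph{Step 3: semi-definite $B$.} Here $J=\pm I$ and $d_+d_-=0$. Since $A_{22}\succeq0$, we have $A-\lambda_0B\succeq0$ for a suitable $\lambda_0$. If $A_{22}\ne0$, then (I) holds by Step~2. If $A_{22}=0$, choose $\omega_0$ with $\widehat D-\omega_0J\succeq0$; then (II) holds by \eqref{eq:Dhat}.

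\emph{Step 4: indefinite $B$.} Let $\cU$ be the set of $B$-neutral vectors $u$ with $Bu\ne0$. It is dense in the set of all $B$-neutral vectors, and it spans $\bbC^n$. For $u\in\cU$ and feasible $X$, put $w=X^{\HH}Bu$. Direct expansion shows that $X+\mathrm{i}tuw^{\HH}$ is feasible for every real $t$, and that
\[
f(X+\mathrm{i}tuw^{\HH})=t^2(u^{\HH}Au)(w^{\HH}Dw)+O(t)\qquad(t\to\infty).
\]
Fix $u$ and let $X$ vary. By \eqref{eq:param} and the transitivity of $G$, the vector $w$ runs through
\[
\cW=\left\{\begin{bmatrix}v'\\N^{\HH}v''\end{bmatrix}:\ v=\begin{bmatrix}v'\\v''\end{bmatrix}\ne0,\quad v^{\HH}Jv=0,\quad N^{\HH}J''N=0\right\}.
\]
This set does not depend on $u$. Hence
\begin{equation}\label{eq:product}
(u^{\HH}Au)(w^{\HH}Dw)\ge0\qquad\text{for all }u\in\cU\text{ and }w\in\cW .
\end{equation}
Since (E1) fails, Lemma~\ref{lm:finsler} gives $u\in\cU$ with $u^{\HH}Au\ne0$. So, after a sign change if necessary, $w^{\HH}Dw\ge0$ on $\cW$. No change is needed if $A_{22}\ne0$, because then $D\succeq0$ already.

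It now suffices to prove that (I) or (II) holds and that $w^{\HH}Dw>0$ for some $w\in\cW$. For then \eqref{eq:product} and Lemma~\ref{lm:finsler} provide the shift $\lambda_0$.

If $d_+d_->0$, then $\cW=\bbC^k$. Indeed, given $v'$ and $y$, choose $v''\ne0$ so that $v$ is $J$-neutral, choose a $J''$-neutral $e$ with $e^{\HH}v''=1$, and put $N=ey^{\HH}$; then $N^{\HH}v''=y$. Thus $D\succeq0$, which is (I), whenever $d_+d_->0$ or $A_{22}\ne0$. If in this situation $w^{\HH}Dw$ vanished on $\cW$, we would have $DX^{\HH}Bu=0$ for all feasible $X$ and all $u\in\cU$, contrary to Step~1.

There remains the case $d_+d_-=0$, $A_{22}=0$. Here $N=0$, so $w^{\HH}Dw=v^{\HH}\widehat Dv$. Lemma~\ref{lm:finsler} gives $\widehat D-\omega_0J\succeq0$ for some $\omega_0$, and (II) follows from \eqref{eq:Dhat}. If $w^{\HH}Dw$ vanished on $\cW$, the same lemma would give $\widehat D=\rho J$, which is the excluded case (E2).
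\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:psd}]
If the pencil is positive semi-definite, apply (b) with (I). Conversely, let the infimum be finite. Case (E3) is excluded, and $(-A,-D)$ cannot satisfy (I). If (E1) holds or $(A,D)$ is admissible, the pencil is positive semi-definite.

Otherwise (E2) holds, or $(-A,-D)$ satisfies (II). In both cases $\cN(B)\subseteq\cN(A)$, and $-\omega_0C\succeq CDC$ for some $\omega_0$ with $\omega_0d_+\le0\le\omega_0d_-$. Since $CDC$ is positive semi-definite and nonzero, $\omega_0\ne0$. If $\omega_0<0$ then $k_-=d_-=0$, and if $\omega_0>0$ then $k_+=d_+=0$. So $B$ is semi-definite. Together with $\cN(B)\subseteq\cN(A)$, this makes the pencil positive semi-definite.
\end{proof}

\section{Proof of Theorem~\ref{thm:maxmin}}\label{sec:pf2}
For a subspace $\cS$, let $\nu_{\cS}(s)$ be the negative index of $A-sB$ on $\cS$. We first express $\varphi(\cS)$ through this function. We then construct a subspace on which the function is as small as possible.

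\begin{lemma}\label{lm:inner}
Let $D\succeq0$ and $CD\ne0$, and let $\cS$ contain a feasible tuple. If $\nu_{\cS}$ has no zero, then $\varphi(\cS)=-\infty$. If $\nu_{\cS}(t)=0$, then
\[
\varphi(\cS)=\sum_{i=1}^{k_+}\omega_i^+\lambda_i^+(\cS)+\sum_{j=1}^{k_-}\omega_j^-\lambda_j^-(\cS),
\]
where $\lambda_i^+(\cS)=\inf\{s>t:\nu_{\cS}(s)\ge i\}$ and $\lambda_j^-(\cS)=\sup\{s<t:\nu_{\cS}(s)\ge j\}$.
\end{lemma}

\begin{proof}
In finite dimension this is Corollary~\ref{cor:psd} combined with \eqref{eq:count}. In general, let $F$ run through the finite-dimensional subspaces of $\cS$ that contain a feasible tuple, directed by inclusion. Then $\varphi(\cS)=\inf_F\varphi(F)$ and $\nu_{\cS}=\sup_F\nu_F$. If $\nu_{\cS}(t)=0$, then $\lambda_i^+(F)$ decreases to $\lambda_i^+(\cS)$ and $\lambda_j^-(F)$ increases to $\lambda_j^-(\cS)$. This gives the formula.

Suppose that $\nu_{\cS}$ has no zero. The closed sets $Z_F=\{t:\nu_F(t)=0\}$ decrease with $F$ and have empty intersection. If one of them is empty, then $\varphi(F)=-\infty$ and we are done. Otherwise none of them is bounded, by compactness. So $B$ is semi-definite on every $F$, and hence on $\cS$. Assume that it is positive semi-definite; the other case is symmetric.

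Then $C\succeq0$ and $\sum_i\omega_i^+=\tr(DC)>0$, so $\omega_1^+>0$. Moreover $Z_F=(-\infty,\lambda_1^+(F)]$, so $\lambda_1^+(F)\to-\infty$. The other terms of $\varphi(F)$ do not increase with $F$. Hence $\varphi(\cS)=-\infty$.
\end{proof}

The construction in the next lemma matches eigenvalues of opposite types. That idea comes from the cancellation algorithm of \cite{bny}, although the matching used here is different. Vectors from different canonical blocks are combined in a related way by Li and Sze \cite{lisze} to construct totally isotropic subspaces.

\begin{lemma}\label{lm:subspace}
Suppose that $\nu(t)\le m$, and let $\nu^*(s)$ be the supremum of $\nu$ on the closed interval with endpoints $t$ and $s$. There is a subspace $\cS$ of codimension at most $m$ such that
\begin{equation}\label{eq:good}
\nu_{\cS}(s)\le[\nu^*(s)-m]_+\qquad\text{for all }s\in\bbR .
\end{equation}
Moreover, $\cT_m$ has at most $m+1$ connected components.
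\end{lemma}

\begin{proof}
Replacing $A$ by $A-tB$, we assume $t=0$. Property \eqref{eq:good} passes from $\cS$ to its subspaces.

\medskip\noindent\textbf{Generic matrices.}
Suppose that $A,B$ are nonsingular $n\times n$ matrices and that $B^{-1}A$ has $n$ distinct eigenvalues. Choose eigenvectors $x_\lambda$, so that $Ax_\lambda=\lambda Bx_\lambda$. Then $x_\mu^{\HH}Ax_\lambda=x_\mu^{\HH}Bx_\lambda=0$ unless $\mu=\bar\lambda$. So $\bbC^n$ splits, orthogonally for both forms, into one line for each real eigenvalue and one plane for each pair of conjugate nonreal eigenvalues.

On such a plane, $A-sB$ is nondegenerate for every real $s$, and $x_\lambda$ is neutral for it. The plane therefore always contributes $1$ to $\nu(s)$.

For real $\lambda$, normalize $\epsilon_\lambda:=x_\lambda^{\HH}Bx_\lambda$ to be $\pm1$. Then
\[
x_\lambda^{\HH}(A-sB)x_\lambda=\epsilon_\lambda(\lambda-s).
\]
Call $\lambda$ \emph{rising} if $\epsilon_\lambda\lambda>0$ and \emph{falling} if $\epsilon_\lambda\lambda<0$. As $s$ moves away from $0$ in either direction, $\nu(s)$ goes up by one across a rising eigenvalue and down by one across a falling eigenvalue. Also
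\begin{equation}\label{eq:kappa}
\kappa:=\nu(0)=\#\{\text{planes}\}+\#\{\text{falling eigenvalues}\}\le m .
\end{equation}

Traverse each of the two half-lines, starting at $0$. On meeting a rising eigenvalue, match it with an earlier, still unmatched, falling eigenvalue on that half-line if there is one. If there is none, call the rising eigenvalue a \emph{record}. Let $c(s)$ be the number of records strictly between $0$ and $s$. Just beyond a record, every falling eigenvalue passed so far has been matched, so $\nu=\kappa+c$ there. It follows that
\begin{equation}\label{eq:records}
\kappa+c(s)\le\nu^*(s)\qquad\text{for all }s .
\end{equation}
Next, for $l=1,\dots,m-\kappa$, match the $l$th record on the right of $0$ with the $l$th record on the left, whenever both exist.

Let $\cS$ be spanned by the following vectors:
\begin{enumerate}[(i)]
\item $x_\lambda$, for each eigenvalue with $\operatorname{Im}\lambda>0$;
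\item $x_\lambda+x_\mu$, for each matched pair $\{\lambda,\mu\}$;
\item $x_\lambda$, for each record other than the first $m-\kappa$ on its half-line.
\end{enumerate}
We lose one dimension for each plane, one for each falling eigenvalue, and at most one for each $l$. Hence $\codim\cS\le m$ by \eqref{eq:kappa}.

The listed vectors are mutually orthogonal for $A-sB$, so $\nu_{\cS}(s)$ is the number of them on which this form is negative. The vectors in (i) are neutral. In (ii) we always have $\epsilon_\lambda+\epsilon_\mu=0$, so the value of the form does not depend on $s$. It is $|\mu|-|\lambda|>0$ if a falling $\lambda$ is matched with a later rising $\mu$, and it is $|\lambda|+|\mu|$ for two records. A vector in (iii) gives a negative value exactly when $\lambda$ lies strictly between $0$ and $s$. Therefore
\[
\nu_{\cS}(s)=[c(s)-(m-\kappa)]_+,
\]
and \eqref{eq:good} follows from \eqref{eq:records}.

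\medskip\noindent\textbf{Arbitrary matrices.}
We may assume $n>m$, since otherwise $\cS=\{0\}$ will do. The generic pairs just considered are dense among Hermitian pairs. Indeed, the product of $\det A$, $\det B$, and the discriminant of $\det(A-\lambda B)$ is a polynomial in the real coordinates of $(A,B)$, and diagonal pairs show that it is not identically zero. For each integer $p\ge1$, choose a generic pair $(A_p,B_p)$ with
\[
\big\|A_p-A-\tfrac2pI\big\|_2\le\tfrac1p,\qquad\|B_p-B\|_2\le\tfrac1{p^2}.
\]
Then
\begin{equation}\label{eq:dominate}
A_p-sB_p\succeq A-sB,\quad\text{and hence}\quad i_-(A_p-sB_p)\le\nu(s),\qquad\text{for }|s|\le p .
\end{equation}
The generic case gives $W_p\in\bbC^{n\times(n-m)}$ with orthonormal columns such that
\[
i_-\big(W_p^{\HH}(A_p-sB_p)W_p\big)\le[\nu^*(s)-m]_+\qquad\text{for }|s|\le p .
\]
Let $W$ be a limit point of $(W_p)$. Since $i_-$ is lower semicontinuous, $\cS=\mathcal R(W)$ satisfies \eqref{eq:good}.

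\medskip\noindent\textbf{Infinite dimension.}
For each subspace $F\subset\cV$ with $m<\dim F<\infty$, let $K_F$ be the set of subspaces of codimension exactly $m$ in $F$ that satisfy \eqref{eq:good}. Since $\nu_F\le\nu$, the matrix case shows that $K_F$ is nonempty. By lower semicontinuity it is closed in a Grassmannian, and hence compact. We claim that we can choose $\cS_F\in K_F$ for all $F$ so that
\begin{equation}\label{eq:nested}
\cS_F\subseteq\cS_{F'}\qquad\text{whenever }F\subseteq F' .
\end{equation}

These conditions are closed in $\prod_FK_F$. By Tychonoff's theorem it is enough to satisfy them for finitely many spaces $F_1,\dots,F_q$. Let $F$ be their sum and take $L\in K_F$. By general position, $L$ is a limit of subspaces $L_p$ of codimension $m$ in $F$ such that $L_p\cap F_l$ has codimension exactly $m$ in $F_l$ for every $l$. Along a subsequence, each $L_p\cap F_l$ converges to a subspace $\cS_{F_l}$. These limits satisfy \eqref{eq:nested}. They lie in $L$, so they also satisfy \eqref{eq:good}. This proves the claim.

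Now $\cS=\bigcup_F\cS_F$ is a subspace. Each of its finite-dimensional subspaces lies in some $\cS_F$, so $\cS$ satisfies \eqref{eq:good}. Any $m+1$ vectors of $\cV$ lie in some $F$ and are linearly dependent modulo $\cS_F$. Hence $\codim\cS\le m$.

\medskip\noindent\textbf{The number of components.}
If $\cT_m$ had more than $m+1$ components, there would be points
\[
t_0<s_1<t_1<\dots<s_{m+1}<t_{m+1}
\]
with $\nu\le m$ at every $t_l$ and $\nu>m$ at every $s_l$. Shift so that $t_0=0$. These inequalities remain true on a suitable finite-dimensional subspace. By \eqref{eq:dominate} and lower semicontinuity, they then remain true for a generic pair $(A_p,B_p)$ on that subspace with $p$ large. This pair has a falling eigenvalue in each of the $m+1$ intervals $(s_l,t_l]$, contrary to \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxmin}]
Let $\codim\cS\le m$. Then $\cS$ contains a feasible tuple by \eqref{eq:feas}, and
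\begin{equation}\label{eq:interlace}
\nu_{\cS}(s)\ge\nu(s)-m\qquad\text{for all }s .
\end{equation}
If $\varphi(\cS)>-\infty$, Lemma~\ref{lm:inner} gives a point $t$ with $\nu_{\cS}(t)=0$, and $t\in\cT_m$ by \eqref{eq:interlace}. This proves (a). For such a $t$, \eqref{eq:interlace} also gives
\begin{equation}\label{eq:bounds}
\lambda_i^+(\cS)\le\tau_i^+(t),\qquad\lambda_j^-(\cS)\ge\tau_j^-(t).
\end{equation}
Since $\omega_i^+\ge0\ge\omega_j^-$, Lemma~\ref{lm:inner} yields $\varphi(\cS)\le\Phi(t)$.

Conversely, let $t\in\cT_m$, and let $\cS_t$ be the subspace of Lemma~\ref{lm:subspace}. Its construction does not involve $k$, $C$, or $D$, and $\nu_{\cS_t}(t)=0$. Suppose that $s>t$ and $\nu_{\cS_t}(s)\ge i\ge1$. By \eqref{eq:good}, $\nu\ge m+i$ at some point of $(t,s]$, so $s\ge\tau_i^+(t)$. Thus $\lambda_i^+(\cS_t)\ge\tau_i^+(t)$. In the same way $\lambda_j^-(\cS_t)\le\tau_j^-(t)$. So equality holds throughout \eqref{eq:bounds} for $\cS_t$, and $\varphi(\cS_t)=\Phi(t)$.

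If $\cV$ is normed and the forms are continuous, passing to the closure of $\cS_t$ does not change $\nu_{\cS_t}$, because negative definiteness of a Gram matrix is an open condition. This completes the proof of (c). Finally, $\Phi$ is constant on each of the at most $m+1$ components of $\cT_m$. Both maxima in \eqref{eq:maxmin} are therefore attained, and (b) follows.
\end{proof}

\section{Conclusion}\label{sec:concl}
Earlier formulas for the infimum of $\tr(DX^{\HH}AX)$ subject to $X^{\HH}BX=C$ required a nonsingular $C$ and a semi-definite pencil $A-\lambda B$. Theorem~\ref{thm:inf} settles finiteness, value, and attainment for all feasible complex Hermitian data. Theorem~\ref{thm:maxmin} shows that, for $D\succeq0$ with $CD\ne0$, the formula is the case $m=0$ of a max--min principle that holds for any two Hermitian forms satisfying the feasibility condition \eqref{eq:feas}.

We have not determined the max--min value for indefinite $D$ and general $m$. Nor have we treated real $X$, to which the perturbation $X+\mathrm{i}tuw^{\HH}$ used for the finiteness criterion does not apply.

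\end{document}
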